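\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{titlesec}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\orb}{\eta_\star}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ba}{{\boldsymbol\alpha}}
\newcommand{\seeproof}[1]{\noindent\textit{Proof.} See Appendix~\ref{#1}.\medskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{\large\bf Robust Orbital Stabilization: Local Existence Criteria for\\ Exponential and Finite-Time Sliding Manifolds}
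\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}---Local stabilization of a periodic orbit by static, time-invariant feedback is studied for control-affine systems with bounded matched perturbations. The sliding manifold design of S{\ae}tre, Shiriaev, Freidovich, Gusev and Fridman needs a real Floquet--Lyapunov factorization of minimal period and a suitable invariant subspace, and it gives asymptotic convergence. We first show that, given an exponentially stabilizing nominal feedback, a regular sliding manifold with exponentially stable motion exists exactly when the input matrix of the transverse linearization has full column rank. The main result concerns smooth systems. If the rank condition holds and the transverse linearization is controllable on every interval of length $\tau$, we construct a H\"older continuous switching function whose unit-vector controller brings all nearby states onto the orbit itself by time $\tau$, for any gain above the perturbation bound. Both conditions are necessary if every perturbation bound is to be handled and the transient is to be of order greater than one half in the initial error. For the upright oscillations of the cart-pendulum, every $\tau>0$ is attainable.

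\section{Introduction}
In \emph{orbital stabilization}, a periodic motion is to be made attractive by a feedback which depends on the state alone. The controller has no clock, and only the distance to the closed orbit is regulated. This formulation suits underactuated systems, for which it is usually treated by stabilizing a \emph{transverse linearization}, a linear periodic system describing small deviations from the orbit \cite{hauser,shiriaev}.

A continuous feedback cannot keep the orbit invariant under a persistent unknown perturbation. Sliding mode control can do so when the perturbation enters through the input channels \cite{utkin}, provided that a sliding manifold containing the orbit is available. S{\ae}tre et al.\ \cite[Thm.~2]{source} constructed such a manifold from a nominal stabilizing feedback under two hypotheses. The closed-loop transverse linearization must have a real Floquet--Lyapunov (FL) factorization with the period of the orbit, and its constant factor must have an invariant subspace which stays complementary to the input directions. The method has since been applied to time synchronization \cite{surov}. Surov and Freidovich \cite{sf} gave a variant for mechanical systems with two degrees of freedom which permits isolated losses of transversality, with a stability proof for the unperturbed linearization. In these works the manifold is reached in finite time, but the orbit is approached only asymptotically.

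Finite-time convergence is provided by terminal and higher-order sliding modes \cite{feng,levant}. These designs start from outputs with a well-defined relative degree. To use them for all the transverse states, one needs a structure of the kind found in transverse feedback linearization \cite{banaszuk}, which even the cart-pendulum lacks (Section~\ref{sec:case}). Another route is to control a Poincar\'e map through impulses or event-based parameter updates \cite{kant,grizzle}, and deadbeat laws of the latter type are known \cite{burden}. They store a parameter between events, however, and exact arrival relies on an exact model.

Two questions thus arise. When does a sliding manifold for an orbit exist? And when can a sliding mode lead onto the orbit in finite time? Theorem~\ref{thm:regular} answers the first for regular switching functions, under the standing assumptions of \cite{source}, and replaces both hypotheses above by a necessary rank condition. Its existence part adapts the Lyapunov construction of switching surfaces \cite{su} to periodic orbits. The main contribution is Theorem~\ref{thm:main}. For smooth systems, it shows that the rank condition and controllability of the transverse linearization give local, robust, finite-time convergence to the orbit under a single bounded, memoryless unit-vector law. No relative degree is assumed, and the degree of underactuation is arbitrary. The theorem also determines exactly which settling times are attainable, within a class of feedbacks specified by a bound on the transient.

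\paragraph{Notation.}
$|\cdot|$ is the Euclidean norm or the induced matrix norm, $Dh$ is the Jacobian of $h$, and smooth means $\mathcal C^\infty$. A dot denotes differentiation in time, and a prime differentiation in the phase $\theta$. Functions on $\R/T\Z$ are identified with $T$-periodic functions. The letter $C$ stands for positive constants which may change between occurrences, but which do not depend on the phase or on the solution considered. We write $C_\gamma$ to indicate dependence on an exponent $\gamma$. Differential relations along solutions hold almost everywhere.

\section{Problem Formulation and Outline of the Approach}
\subsection{Problem Formulation}
We study the system
\begin{equation}\label{eq:sys}
 \dot x=f(x)+g(x)w,\qquad w:=u+\Delta,\qquad |\Delta|\le\Delta_M,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $1\le m<n$. As in \cite{source}, $f$ is $\mathcal C^2$, and $g$ is locally Lipschitz with independent columns. For $w=0$ the system has a nonconstant solution $x_\star$ of minimal period $T$. Its orbit is denoted by $\orb$, and $d(x):=\operatorname{dist}(x,\orb)$.

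A \emph{feedback} is an upper semicontinuous map $U$ from a neighbourhood of $\orb$ to the nonempty compact convex subsets of $\R^m$. A \emph{solution} is an absolutely continuous $x(\cdot)$ satisfying \eqref{eq:sys} with measurable $u(t)\in U(x(t))$ and $|\Delta(t)|\le\Delta_M$. This covers Filippov solutions and state-dependent perturbations. Solutions exist locally and can be continued while they stay in a compact subset of the domain \cite{filippov}; we always take them maximal. For a continuous function $\sigma$, the law $u=-\mu\sigma/|\sigma|$ is understood with $U(x)=\{|u|\le\mu\}$ where $\sigma(x)=0$.

Fix $\mathcal C^3$ coordinates $(\theta,y)\in\R/T\Z\times\R^{n-1}$ on a tube about $\orb$ in which $x_\star(t)=(t,0)$. They exist because the normal bundle of $\orb$ is orientable, and hence trivial. Then
\begin{equation}\label{eq:tv}
 \dot\theta=1+O(|y|+|w|),\qquad \dot y=A(\theta)y+B(\theta)w+O(|y|^2+|y||w|),
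\end{equation}
where $A$ and $B$ are periodic and Lipschitz. The pair $(A,B)$ is the transverse linearization. It is \emph{controllable on an interval} if no nonzero solution of $\dot\psi=-A\tr(t)\psi$ satisfies $\psi\tr B\equiv0$ there. We will also use the condition
\begin{equation}\label{eq:rank}
 \rank B(\theta)=m\quad\text{for all }\theta.
\end{equation}
It is equivalent to $f(x)\notin\im g(x)$ on $\orb$: no point of the orbit can be made an equilibrium by a constant input. Other transverse coordinates alter $(A,B)$ by a periodic linear change of variables, which affects neither property.

\begin{definition}
A $\mathcal C^2$ function $\sigma$ with values in $\R^m$ is a \emph{regular switching function} if $\sigma=0$ and $\det(D\sigma\, g)\ne0$ on $\orb$. Near the orbit, a motion confined to $\Sigma:=\{\sigma=0\}$ then has $w=k_\sigma:=-(D\sigma\,g)^{-1}D\sigma\, f$. We say that $\sigma$ has \emph{rate} $\lambda$ if all such motions starting near $\orb$ satisfy
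\begin{equation}\label{eq:rate}
 d(x(t))\le Ce^{-\lambda t}d(x(0)),\qquad t\ge0,
\end{equation}
and that it \emph{reproduces} a nominal feedback $k$ if $k_\sigma-k=o(d)$ on $\Sigma$.
\end{definition}

Reproducing $k$ is the task posed in \cite[Problem~1]{source}.\footnote{There, the equivalent control is written as $\hat k-\Delta$, with $\hat k$ and $k$ agreeing to first order on $\orb$. One may take $\hat k=k+(k_\sigma-k)\circ\pi$, with $\pi$ a $\mathcal C^1$ retraction onto $\Sigma$. This map is $\mathcal C^1$ when $g$ is.}

\begin{problem}\label{prob:1}
Given a nominal stabilizing feedback $k$, decide when there is a regular switching function which reproduces $k$, and when there is one with a positive rate.
\end{problem}

The vector field $f+gk_\sigma$ is Lipschitz and has $\orb$ as an orbit. Hence no motion on a regular sliding manifold reaches $\orb$ from outside in finite time. Our second objective therefore calls for a different kind of manifold.

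\begin{definition}\label{def:settle}
A feedback \emph{settles in time $\tau$ with exponent $\gamma\in(0,1]$} if every solution with $d_0:=d(x(0))$ sufficiently small is defined for all $t\ge0$, lies on $\orb$ for all $t\ge\tau$, and satisfies
\begin{equation}\label{eq:transient}
 \sup_{t\ge0}d(x(t))+\int_0^\infty|u(t)+\Delta(t)|\,dt\le C d_0^{\gamma}.
\end{equation}
\end{definition}

The bound \eqref{eq:transient} implies orbital stability. It also limits the effort spent beyond cancelling the perturbation.

\begin{problem}\label{prob:2}
Given $\tau>0$, find a switching function for which the law
\begin{equation}\label{eq:law}
 u=-\mu\,\sigma(x)/|\sigma(x)|
\end{equation}
settles in time $\tau$ whenever $\mu>\Delta_M$.
\end{problem}

\subsection{Outline of the Approach}
A sliding mode enforces $m$ constraints exactly, whatever the perturbation. We choose constraints which also remove the other $r:=n-1-m$ transverse states, one at a time. There are three steps.
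\begin{itemize}
\item[\bf 1)] \emph{Reduction:} Split the transverse coordinates into a directly actuated part $v$ and a remainder $z$, for which $v$ acts as an input.
\item[\bf 2)] \emph{Scheduling:} Place short pulses of $v$ along the orbit, so that each small $z$ has a unique plan of $r$ pulses steering it to zero, and the tail of a plan is again a plan.
\item[\bf 3)] \emph{Elimination of memory:} Recover the amplitude of the current pulse from $(\theta,z)$. The planned curves then lie on a graph $v=\phi(\theta,z)$, which is taken as the sliding manifold.
\end{itemize}
The first step is a variant of the regular form \cite{utkin}, and the second borrows the ordered selection of input vectors from deadbeat control \cite{oreilly}. The difficulty is in the third. Planned curves merge at the end of each pulse, so the gain $\partial_z\phi$ is unbounded there, as in prescribed-time control \cite{song}. Here the singular phases recur and a solution may start at any of them, yet a bounded input must reach and hold the manifold.

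\paragraph{Outline.}
Section~\ref{sec:regular} solves Problem~\ref{prob:1}. Section~\ref{sec:terminal} carries out the three steps, and the main result is stated in Section~\ref{sec:main}. Section~\ref{sec:case} treats the cart-pendulum. The proofs are collected in Appendix~\ref{app}.

\section{Regular Switching Functions without FL Factorizations}\label{sec:regular}
Let $k$ be a $\mathcal C^2$ nominal feedback vanishing on $\orb$, and put $K(\theta):=\partial_yk(\theta,0)$ and $A^{cl}:=A+BK$. Let $\Psi'=A^{cl}\Psi$ with $\Psi(0)=I$, and let $\M:=\Psi(T)$ be the monodromy matrix. The feedback $k$ exponentially stabilizes the orbit of the unperturbed system exactly when the eigenvalues of $\M$ lie in the open unit disc \cite{hauser}.

\begin{theorem}\label{thm:regular}
Suppose that the eigenvalues of $\M$ have moduli less than $e^{-\lambda T}$, where $\lambda>0$.
\begin{itemize}
\item[(a)] A regular switching function reproducing $k$ exists if, and only if, there is a subspace $\Lambda\subset\R^{n-1}$ of codimension $m$ such that
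\begin{equation}\label{eq:subspace}
 \M\Lambda=\Lambda,\qquad \Psi(\theta)\Lambda+\im B(\theta)=\R^{n-1}\quad\text{for all }\theta.
\end{equation}
Every such function has rate $\lambda$.
\item[(b)] A regular switching function with rate $\lambda$ exists if, and only if, \eqref{eq:rank} holds.
\item[(c)] Let $\sigma$ be regular with rate $\lambda$, let $\xi:=(D\sigma\,g)\tr\sigma$, and let $\mu>\Delta_M$. Under $u=-\mu\xi/|\xi|$, every solution starting near $\orb$ reaches $\Sigma$ within time $Cd(x(0))$, remains on it, and satisfies \eqref{eq:rate}.
\end{itemize}
\end{theorem}
\seeproof{pf:regular}

\begin{remark}
With time as the curve parameter, the hypotheses of \cite[Thm.~2]{source} read as follows: $\Psi(\theta)=L(\theta)e^{\theta Q}$ with $L,Q$ real and $L$ $T$-periodic, and some $m$-row matrix $\hat S$ has a $Q$-invariant kernel and makes $\hat SL^{-1}B$ nonsingular. Then $\Lambda=\ker\hat S$ satisfies \eqref{eq:subspace}. Thus (a) removes the factorization, and (b) shows that the subspace is needed only to reproduce the particular feedback $k$. Part (c) dispenses, locally, with the forward invariance assumed in \cite[Prop.~3]{source}.
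\end{remark}

\begin{remark}
The factorization may fail for every $k$. Take $\dot\theta=1$, $\dot z=A_z(\theta)z$ and $\dot v=w\in\R$, where the $z$-equation has monodromy matrix $\operatorname{diag}(-1/2,-1/3)$. Then $\M$ always has simple negative eigenvalues, and hence no real logarithm, although \eqref{eq:rank} holds.
\end{remark}

\section{Sliding Manifold Design for Finite-Time Convergence}\label{sec:terminal}
In Sections~\ref{sec:coord}--\ref{sec:motion} we assume that $f$ and $g$ are smooth, that \eqref{eq:rank} holds, that $(A,B)$ is controllable on every interval of length $\tau$, and that $r\ge1$. No nominal feedback is used.

\subsection{Preliminaries: Coordinates adapted to the input directions}\label{sec:coord}
By \eqref{eq:rank}, the columns of $[f,g]$ are independent on $\orb$. Their orthogonal complement is an orientable vector bundle over a circle, so it has a smooth periodic frame $E(\theta)\in\R^{n\times r}$. Define
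\begin{equation}\label{eq:chart}
 x=\bar x+g(\bar x)v,\qquad \bar x:=x_\star(\theta)+E(\theta)z,\qquad z\in\R^r,\ v\in\R^m.
\end{equation}
On the orbit, the Jacobian of this map is the nonsingular matrix $[f,E,g]$. Thus $(\theta,z,v)$ are smooth coordinates on a tube, in which $d$ is comparable to $|z|+|v|$.

\begin{lemma}\label{lem:red}
There are smooth $F(\theta,z,v)$ and $G(\theta,z,v)$, with $F(\theta,0,0)=0$ and $G(\theta,z,0)=0$, such that near $\orb$, and for $w$ in any fixed bounded set,
\begin{equation}\label{eq:adapted}
 \dot\theta=1+O(d),\qquad \dot z=F\dot\theta+G\dot v,\qquad \dot v=w+O(d).
\end{equation}
Let $\Phi'=\partial_zF(\theta,0,0)\Phi$ with $\Phi(0)=I$, and let $H(\theta):=\Phi^{-1}(\theta)\partial_vF(\theta,0,0)$. For every $\theta$, the columns of the matrices $H(s)$, $s\in(\theta,\theta+\tau)$, span $\R^r$.
\end{lemma}
\seeproof{pf:red}

With the phase as independent variable, every solution therefore obeys
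\begin{equation}\label{eq:red}
 z'=F(\theta,z,v)+G(\theta,z,v)v',
\end{equation}
in which neither $u$ nor $\Delta$ appears. We write $F_0(\theta,z):=F(\theta,z,0)$, and we let $\D h:=\partial_\theta h+\partial_zh\,F_0$ be the derivative along \eqref{eq:red} when $v\equiv0$.

\subsection{A periodic schedule of pulses}
\begin{lemma}\label{lem:schedule}
There exist $\tau_1<\tau$, an integer $N\ge1$, strictly increasing phases $b_j$, unit vectors $e_j\in\R^m$, and sets $J_j\subset\{j,j+1,\dots\}$, for $j\in\Z$, with $b_{j+N}=b_j+T$, $e_{j+N}=e_j$ and $J_{j+N}=J_j+N$, such that:
\begin{itemize}
\item[(a)] $j\in J_j$, and the vectors $h_i:=H(b_i)e_i$, $i\in J_j$, form a basis of $\R^r$;
\item[(b)] $J_j\cap[i,\infty)\subset J_i$ whenever $i\ge j$;
\item[(c)] $b_i\le b_{j-1}+\tau_1$ for all $i\in J_j$.
\end{itemize}
\end{lemma}
\seeproof{pf:schedule}

Take $\varepsilon>0$ smaller than both $\tau-\tau_1$ and $\frac12\min_j(b_j-b_{j-1})$. Put $a_j:=b_j-\varepsilon$, and call $[a_j,b_j]$ the $j$th \emph{window}. Fix a smooth nondecreasing function $\Omega$ which equals $0$ for $s\le0$, $e^{-1/s}$ for $0<s\le1/2$, and $1$ for $s\ge3/4$. Set
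\[
 \beta_j(\theta):=\Omega\big((b_j-\theta)/\varepsilon\big),\qquad \omega_j:=-\beta_j',\qquad \rho(\theta):=\min_j|\theta-b_j|.
\]
The pulse $\omega_j\ge0$ is supported in the $j$th window and has integral one. The part of this integral which remains at phase $\theta$ is $\beta_j(\theta)$.

For small $\ba=(\alpha_i)\in\R^{J_j}$, extended by zeros to the other indices, let $v^\ba:=\sum_i\alpha_i\omega_ie_i$. Let $z^\ba$ be the solution of \eqref{eq:red} with $v=v^\ba$ which vanishes for large $\theta$, continued backwards to $a_j$. We call $(z^\ba,v^\ba)$ a \emph{planned curve}.

\begin{lemma}\label{lem:plan}
If $\varepsilon$ is small enough, the following hold for every $j$.
\begin{itemize}
\item[(a)] The map $\R^{J_j}\ni\ba\mapsto z^\ba(a_j)\in\R^r$ is a local diffeomorphism at the origin.
\item[(b)] There is a smooth scalar function $\ell_j(\theta,z)$, defined near $[a_j,b_j]\times\{0\}$, with
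\[
 \D\ell_j=0,\qquad \ell_j(\theta,0)=0,\qquad \partial_z\ell_j(\theta,0)\,\partial_vF(\theta,0,0)e_j>\tfrac12,
\]
such that $\ell_j(b_j,z^\ba(b_j))=0$ for all small $\ba\in\R^{J_j}$. One can take $\ell_{j+N}(\theta+T,z)=\ell_j(\theta,z)$.
\end{itemize}
\end{lemma}
\seeproof{pf:plan}

\subsection{Construction of the switching function}
Fix such an $\varepsilon$. Consider one window, and omit its index. Let $Z(s;\theta,z,\alpha)$ be the solution of \eqref{eq:red} with $v(s)=\alpha\omega(s)e$ which equals $z$ at $s=\theta$. For $a\le\theta<b$ and $|z|,|\alpha|\le\delta_1$, define
\begin{equation}\label{eq:R}
 R(\theta,z,\alpha):=\frac{\ell\big(b,Z(b;\theta,z,\alpha)\big)-\ell(\theta,z)}{\beta(\theta)}.
\end{equation}
The pulse ends on the target surface $\ell=0$ exactly when $R=-\ell/\beta$. The amplitude this requires may be large late in the window, so we saturate the demand. Let $\chi$ be smooth, odd and nondecreasing, with $|\chi|\le\delta_1/4$, with $\chi(s)=s$ for $|s|\le\delta_1/8$, and with $\chi$ constant for $s\ge\delta_1$. Define $\hat\alpha(\theta,z)$ by the scalar equation
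\begin{equation}\label{eq:amp}
 R(\theta,z,\hat\alpha)=-\chi\big(\ell(\theta,z)/\beta(\theta)\big).
\end{equation}
Restoring the indices, the switching function is
\begin{equation}\label{eq:sigma}
 \sigma:=v-\phi(\theta,z),\qquad
 \phi(\theta,z):=\begin{cases}\hat\alpha_j(\theta,z)\,\omega_j(\theta)e_j&\text{if }\theta\in[a_j,b_j)\text{ for some }j,\\ 0&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:phi}
For small $\delta_1$, one has $\frac12\le\partial_\alpha R\le C$, and \eqref{eq:amp} has a unique solution, which satisfies $|\hat\alpha|\le\delta_1/2$. The function $\phi$ is continuous, $T$-periodic, and smooth on each strip $b_{j-1}\le\theta<b_j$. For every $\gamma\in(0,1)$ it is H\"older continuous of order $\gamma$ near $z=0$, and wherever $\rho>0$,
\begin{equation}\label{eq:phi}
 |\phi|\le C_\gamma\rho^2|z|^\gamma,\qquad |\partial_z\phi|\le C\rho^{-2},\qquad |\D\phi|\le C_\gamma|z|^\gamma.
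\end{equation}
\end{lemma}
\seeproof{pf:phi}

The powers of $\rho$ cancel in the product $|\phi||\partial_z\phi|$. This is why the equivalent control stays bounded.

\subsection{Motion on and off the manifold}\label{sec:motion}
A \emph{sliding curve} is a locally Lipschitz solution $\theta\mapsto(z,v)$ of \eqref{eq:red} which lies on $\Sigma=\{v=\phi(\theta,z)\}$.

\begin{lemma}\label{lem:slide}
Let a sliding curve start at any phase $\theta_1$, with $d_1:=|z(\theta_1)|+|v(\theta_1)|$ sufficiently small. For as long as it is defined, it satisfies
\[
 |z|+|v|\le Cd_1,\qquad |v'|\le C_\gamma|z|^\gamma\quad\text{for every }\gamma\in(0,1),
\]
and it vanishes for $\theta\ge\theta_1+\tau_1+\varepsilon$.
\end{lemma}
\seeproof{pf:slide}

\begin{lemma}\label{lem:reach}
Let $\mu>\Delta_M$ and $\gamma\in(0,1)$, and apply \eqref{eq:law} with \eqref{eq:sigma}. There is a tube about $\orb$ within which no solution can leave $\Sigma$. Every solution with $d_0=d(x(0))$ sufficiently small reaches $\Sigma$ at a time $t_1\le C_\gamma d_0^\gamma$, and $d(x(t))\le C_\gamma d_0^\gamma$ on $[0,t_1]$.
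\end{lemma}
\seeproof{pf:reach}

\subsection{Main Result: Robust convergence to the orbit in a given time}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $f$ and $g$ be smooth, and let $\tau>0$. The following are equivalent.
\begin{itemize}
\item[(i)] The rank condition \eqref{eq:rank} holds, and $(A,B)$ is controllable on every interval of length $\tau$.
\item[(ii)] For every $\Delta_M\ge0$, some feedback settles in time $\tau$ with some exponent $\gamma>1/2$.
\item[(iii)] There is a continuous function $\sigma$ such that, for all $\mu>\Delta_M\ge0$, the law \eqref{eq:law} settles in time $\tau$ with every exponent $\gamma<1$.
\end{itemize}
When these hold, $\sigma$ can be taken H\"older continuous of every order below one, and smooth outside finitely many sections transverse to the orbit. Its zero set $\Sigma$ is then a topological manifold of codimension $m$ containing $\orb$. For each $\gamma\in(0,1)$, solutions starting near $\orb$ reach $\Sigma$ within time $C_\gamma d_0^\gamma$. Those starting on $\Sigma$ near $\orb$ remain on $\Sigma$ and satisfy
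\begin{equation}\label{eq:onSigma}
 d(x(t))\le C\,d(x(0)),\qquad |u(t)+\Delta(t)|\le C_\gamma\, d(x(t))^\gamma .
\end{equation}
The neighbourhoods and constants may depend on $\tau$, $\mu$, $\Delta_M$ and $\gamma$.
\end{theorem}
\seeproof{pf:main}

\begin{corollary}\label{cor}
Let $f$ and $g$ be smooth, let \eqref{eq:rank} hold, and let $(A,B)$ be controllable on some bounded interval. Then the statements of Theorem~\ref{thm:main} hold for every positive $\tau\ge(n-1-m)T$. If $f$ and $g$ are real analytic near $\orb$, they hold for every $\tau>0$.
\end{corollary}
\seeproof{pf:cor}

\begin{remark}
Since $d(x(t))=0$ for $t\ge\tau$, the first bound in \eqref{eq:onSigma} gives \eqref{eq:rate} on $\Sigma$ for every $\lambda>0$, with $C$ depending on $\lambda$. The loss in the exponent of the distance bound comes only from the reaching phase.
\end{remark}

\begin{remark}
For $r\ge1$, the regularity of the graph cannot be raised to Lipschitz. On a Lipschitz graph through the orbit, \eqref{eq:adapted} gives $|\dot z|\le C|z|$ for bounded inputs, which excludes arrival in finite time.
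\end{remark}

\section{Case Study: Upright Oscillations of the Cart-Pendulum}\label{sec:case}
The nominal model used in \cite[Sec.~6]{source} is
\[
 2\ddot x_c+\ddot\varphi\cos\varphi-\dot\varphi^2\sin\varphi=u_f,\qquad
 \ddot\varphi+\ddot x_c\cos\varphi-g_0\sin\varphi=0,
\]
where $g_0$ is the gravitational acceleration. Following \cite{shiriaev,source}, let $q:=x_c+a\sin\varphi$ with $a>1$. In the region $a\cos^2\varphi>1$, an analytic feedback transformation gives $\ddot q=u$. A bounded perturbing force on the cart changes this to $\ddot q=u+\Delta=w$, with $\Delta$ bounded. The second equation of motion then yields
\[
 \dot{\mathcal E}=-\dot\varphi\cos\varphi\;w,\qquad \mathcal E:=\tfrac12(1-a\cos^2\varphi)\dot\varphi^2+g_0\cos\varphi .
\]
Let $\orb$ correspond to a nonconstant periodic oscillation $\varphi_\star(t)$ in this region, with $q\equiv0$ and $\mathcal E\equiv\mathcal E_\star$. Critical points of $\mathcal E$ are equilibria of the unforced pendulum dynamics, so $y=(q,\dot q,\mathcal E-\mathcal E_\star)$ are transverse coordinates. They give
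\[
 A=\begin{bmatrix}0&1&0\\0&0&0\\0&0&0\end{bmatrix},\qquad
 B(t)=\begin{bmatrix}0\\1\\ \nu(t)\end{bmatrix},\qquad \nu(t):=-\frac{d}{dt}\sin\varphi_\star(t).
\]

\begin{proposition}\label{prop:cp}
For each such orbit, the statements of Theorem~\ref{thm:main} hold for every $\tau>0$. However, no smooth output vanishing on $\orb$ has relative degree three at all points of $\orb$.
\end{proposition}
\seeproof{pf:cp}

These oscillations can thus be reached from nearby states in any given time, despite bounded forces on the cart. A third-order sliding mode design based on a single output is not available for them.

\section{Concluding Remarks and Future Directions}
For an exponentially stabilizable orbit, the only obstruction to a regular sliding manifold is a loss of rank of the transverse input matrix. For smooth systems satisfying the rank condition, controllability of the transverse linearization further gives a manifold on which the orbit is reached in finite time. Several questions are left open.

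\emph{Region of attraction:} All results are local, and no useful lower bound on the size of the tube has been given.

\emph{Implementation:} The analysis assumes exact state measurements and ideal switching. The effects of sampling, noise and unmatched perturbations near the ends of the windows remain to be quantified.

\emph{Larger transients:} Necessity in Theorem~\ref{thm:main} was proved for $\gamma>1/2$. For smaller exponents the quadratic terms are no longer negligible, and one would expect criteria involving Lie brackets.

\begin{thebibliography}{99}\small
\bibitem{hauser} J. Hauser and C. C. Chung. Converse Lyapunov functions for exponentially stable periodic orbits. \emph{Systems Control Lett.} 23:27--34, 1994.
\bibitem{shiriaev} A. Shiriaev, J. W. Perram and C. Canudas-de-Wit. Constructive tool for orbital stabilization of underactuated nonlinear systems: Virtual constraints approach. \emph{IEEE Trans. Automat. Control} 50:1164--1176, 2005.
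\bibitem{utkin} V. I. Utkin. \emph{Sliding Modes in Control and Optimization}. Springer, 1992.
\bibitem{source} C. F. S{\ae}tre, A. S. Shiriaev, L. B. Freidovich, S. V. Gusev and L. M. Fridman. Robust orbital stabilization: A Floquet theory--based approach. \emph{Int. J. Robust Nonlinear Control} 31:8075--8108, 2021. arXiv:2011.13674.
\bibitem{surov} M. Surov. Orbital stabilization and time synchronization of unstable periodic motions in underactuated robots. arXiv:2509.20082, 2025.
\bibitem{sf} M. Surov and L. Freidovich. Sliding mode control and subspace stabilization methodology for the orbital stabilization of periodic trajectories. arXiv:2512.04249, 2025.
\bibitem{feng} Y. Feng, X. Yu and Z. Man. Non-singular terminal sliding mode control of rigid manipulators. \emph{Automatica} 38:2159--2167, 2002.
\bibitem{levant} S. Ding, A. Levant and S. Li. Simple homogeneous sliding-mode controller. \emph{Automatica} 67:22--32, 2016.
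\bibitem{banaszuk} A. Banaszuk and J. Hauser. Feedback linearization of transverse dynamics for periodic orbits. \emph{Systems Control Lett.} 26:95--105, 1995.
\bibitem{kant} N. Kant and R. Mukherjee. Orbital stabilization of underactuated systems using virtual holonomic constraints and impulse controlled Poincar\'e maps. \emph{Systems Control Lett.} 146:104813, 2020.
\bibitem{grizzle} J. W. Grizzle and C. Chevallereau. Virtual constraints and hybrid zero dynamics for realizing underactuated bipedal locomotion. arXiv:1706.01127, 2017.
\bibitem{burden} S. A. Burden, S. Revzen and S. S. Sastry. Model reduction near periodic orbits of hybrid dynamical systems. \emph{IEEE Trans. Automat. Control} 60:2626--2639, 2015.
\bibitem{su} W.-C. Su, S. V. Drakunov and \"U. \"Ozg\"uner. Constructing discontinuity surfaces for variable structure systems: A Lyapunov approach. \emph{Automatica} 32:925--928, 1996.
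\bibitem{filippov} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{oreilly} J. O'Reilly. The discrete linear time invariant time-optimal control problem---an overview. \emph{Automatica} 17:363--370, 1981.
\bibitem{song} Y. Song, Y. Wang, J. Holloway and M. Krstic. Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. \emph{Automatica} 83:243--251, 2017.
\bibitem{brunovsky} P. Brunovsk\'y. Controllability and linear closed-loop controls in linear periodic systems. \emph{J. Differential Equations} 6:296--313, 1969.
\end{thebibliography}

\appendix
\section{Proofs of Statements}\label{app}

\subsection{Proof of Theorem~\ref{thm:regular}}\label{pf:regular}
Let $\sigma$ be regular, and put $S(\theta):=\partial_y\sigma(\theta,0)$. On the orbit $D\sigma\,g=SB$, so \eqref{eq:rank} is necessary in (b). The $\mathcal C^1$ function $D\sigma\,f$ vanishes at $y=0$, where its $y$-derivative is $S'+SA$. Hence
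\[
 k_\sigma=K_S(\theta)y+o(|y|),\qquad K_S:=-(SB)^{-1}(S'+SA).
\]
Since $A^{cl}+\lambda I$ is exponentially stable, the equation
$P'+(A^{cl})\tr P+PA^{cl}+2\lambda P=-I$ has a periodic, positive definite, $\mathcal C^1$ solution. By \eqref{eq:tv}, the function $V:=y\tr P(\theta)y$ satisfies, along motions on $\Sigma$,
\begin{equation}\label{eq:V}
 \dot V=-2\lambda V-|y|^2+2y\tr PB(K_S-K)y+o(|y|^2).
\end{equation}

(a) On $\Sigma$ we have $Sy=O(|y|^2)$, and each vector in $\ker S(\theta)$ is tangent to the section of $\Sigma$ at phase $\theta$. Therefore $\sigma$ reproduces $k$ exactly when $K_S=K$ on $\ker S$, that is, when $S'+SA^{cl}$ vanishes on $\ker S$. In that case the third term in \eqref{eq:V} is $o(|y|^2)$, so $\sigma$ has rate $\lambda$.

The last condition is equivalent to
\begin{equation}\label{eq:ker}
 \ker S(\theta)=\Psi(\theta)\ker S(0)\quad\text{for all }\theta.
\end{equation}
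Indeed, it means that $S'+SA^{cl}=WS$ for a continuous matrix $W$, and then $(S\Psi)'=WS\Psi$ gives \eqref{eq:ker}. The converse follows by differentiating $S\Psi y_0=0$ for $y_0\in\ker S(0)$. As $S$ is periodic and $SB$ is nonsingular, \eqref{eq:ker} implies \eqref{eq:subspace} with $\Lambda=\ker S(0)$.

Now let \eqref{eq:subspace} hold, and write $\Lambda=\ker\hat S$ with $\hat S\in\R^{m\times(n-1)}$. The family $\Psi(\theta)\Lambda$ is $T$-periodic. Choose a smooth periodic $\tilde B$ so close to $B$ that its image is still complementary to this family, and put
\[
 S:=(\hat S\Psi^{-1}\tilde B)^{-1}\hat S\Psi^{-1}.
\]
This $\mathcal C^1$ matrix is determined by $\ker S=\Psi\Lambda$ and $S\tilde B=I$, so it is $T$-periodic. Moreover, $SB$ is nonsingular. With $S_i$ denoting its columns, let
\[
 \sigma(\theta,y):=\sum_{i=1}^{n-1}\int_\theta^{\theta+y_i}S_i(s)\,ds.
\]
This function is $\mathcal C^2$ and periodic, with $\sigma(\theta,0)=0$ and $\partial_y\sigma(\theta,0)=S(\theta)$. It is therefore regular, and it satisfies \eqref{eq:ker}.

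(b) Assume \eqref{eq:rank}, so that $B\tr PB$ is positive definite. The matrix $B\tr P$ is Lipschitz. For each $\delta>0$, mollification gives a smooth periodic $S$ with $|S-B\tr P|\le\delta$ and $|S'|\le C$, where $C$ is independent of $\delta$. For small $\delta$, the function $\sigma:=S(\theta)y$ is regular, and $K_S$ is bounded independently of $\delta$. On $\Sigma$ we have $|B\tr Py|\le\delta|y|$, so the third term in \eqref{eq:V} is at most $C\delta|y|^2$. Fixing $\delta$ small gives $\dot V\le-2\lambda V$ near the orbit.

(c) Where $\sigma\ne0$,
\[
 \tfrac{d}{dt}|\sigma|\le C|y|-(\mu-\Delta_M)|\xi|/|\sigma|.
\]
In a thin tube the right-hand side is below a negative constant, because $D\sigma\,g$ is uniformly invertible. The speed is bounded and $|\sigma(x(0))|\le Cd(x(0))$. A solution starting close enough to $\orb$ therefore reaches $\Sigma$ within time $Cd(x(0))$, having moved at most $Cd(x(0))$. It cannot leave $\Sigma$ inside the tube, and the rate estimate on $\Sigma$ keeps it in the tube. \qed

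\subsection{Proof of Lemma~\ref{lem:red}}\label{pf:red}
Write the system as $\dot\theta=f_1+g_1w$, $\dot z=f_2+g_2w$, $\dot v=f_3+g_3w$. On the orbit, $(f_1,f_2,f_3)=(1,0,0)$. At $v=0$, \eqref{eq:chart} gives $\partial_vx=g(x)$, so $(g_1,g_2,g_3)=(0,0,I)$ there. This proves the first and third relations in \eqref{eq:adapted}.

Substituting $w=g_3^{-1}(\dot v-f_3)$ gives $\dot\theta=\bar f_1+\bar g_1\dot v$ and $\dot z=\bar f_2+\bar g_2\dot v$, where $\bar g_i:=g_ig_3^{-1}$ and $\bar f_i:=f_i-\bar g_if_3$. The second relation follows with
\[
 F:=\bar f_2/\bar f_1,\qquad G:=\bar g_2-F\bar g_1 .
\]
These functions vanish as stated, and $F=f_2+O(d^2)$.

Consequently, for $y=(z,v)$, the first block row of $A$ is $[\partial_zF,\partial_vF]$ evaluated on the orbit, and $B=[0,I]\tr$. Suppose that a row vector $p$ annihilates $H$ on $(\theta,\theta+\tau)$. Then $\psi\tr:=[p\Phi^{-1},0]$ solves the adjoint equation on this interval, and $\psi\tr B=0$. Controllability forces $p=0$. \qed

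\subsection{Proof of Lemma~\ref{lem:schedule}}\label{pf:schedule}
For each $\theta$, Lemma~\ref{lem:red} provides $r$ pairs $(s,e)$, with $s\in(\theta,\theta+\tau)$ and $|e|=1$, whose vectors $H(s)e$ form a basis. The same pairs serve for all phases in a compact neighbourhood of $\theta$, even with $\tau$ slightly decreased. Cover $[0,T]$ by finitely many such neighbourhoods. This gives finitely many pairs and a common $\tau_1<\tau$. The requirements on the pairs are open, so a small perturbation makes their phases distinct modulo $T$.

Translate the pairs by all multiples of $T$, and list them as $(b_j,e_j)$ in order of increasing phase. Since $H(s+T)=\Phi^{-1}(T)H(s)$, we have $h_{i+N}=\Phi^{-1}(T)h_i$. Hence all $h_i$ are nonzero, and for every $\theta\in\R$ those with $\theta<b_i<\theta+\tau_1$ span $\R^r$. Define
\[
 J_j:=\{i\ge j:\ h_i\notin\operatorname{span}(h_j,\dots,h_{i-1})\}.
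\]
Then $j\in J_j$ and $J_{j+N}=J_j+N$. The spanning property at $\theta=b_{j-1}$ gives (a) and (c). Increasing $j$ can only decrease the span in the definition, which gives (b). \qed

\subsection{Proof of Lemma~\ref{lem:plan}}\label{pf:plan}
By periodicity it suffices to treat $j=1,\dots,N$. Put $\bar h_i:=\int\omega_i(s)H(s)e_i\,ds$, which tends to $h_i$ as $\varepsilon\to0$. For small $\varepsilon$, the vectors $\bar h_i$, $i\in J_j$, form a basis. Let $p_j$ be the row vector with $p_j\bar h_j=1$ which annihilates the other members of this basis. Then $p_jH(s)e_j\to1$ uniformly on $[a_j,b_j]$ as $\varepsilon\to0$. Fix $\varepsilon$ so that this quantity exceeds $1/2$.

The term $Gv'$ in \eqref{eq:red} is of second order in $\ba$. Variation of constants therefore gives
\[
 \partial_{\alpha_i}z^\ba(\theta)\big|_{\ba=0}=-\Phi(\theta)\bar h_i\qquad(\theta\le a_i),
\]
and (a) follows from the inverse function theorem.

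The point $z^\ba(b_j)$ does not depend on $\alpha_j$. As a function of the other $r-1$ amplitudes, it is an immersion at the origin with tangent space $\Phi(b_j)\ker p_j$. Its local image is thus the zero set of a smooth function $\ell_j(b_j,\cdot)$ with gradient $p_j\Phi^{-1}(b_j)$ at $z=0$. (For $r=1$ the image is the origin.) Extend this function to be constant along the solutions of $z'=F_0$. Then $\D\ell_j=0$, $\ell_j(\theta,0)=0$ and $\partial_z\ell_j(\theta,0)=p_j\Phi^{-1}(\theta)$, which proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:phi}}\label{pf:phi}
We work in one window, where $\rho=b-\theta$. Near $b$ we have $\beta=e^{-\varepsilon/\rho}$, and elsewhere in the window $\beta$ is bounded below. Hence, on $[a,b)$,
\begin{equation}\label{eq:beta}
 \omega\le C\beta\rho^{-2},\qquad |\omega'|\le C\beta\rho^{-4},\qquad \beta^{1-\gamma}\le C_\gamma\rho^4 .
\end{equation}

\emph{The amplitude equation.} Since $\D\ell=0$, the derivative of $\ell$ along \eqref{eq:red} is $\partial_z\ell\,(F-F_0+Gv')$. Both $F-F_0$ and $G$ vanish at $v=0$. For $v=\alpha\omega e$, Hadamard's lemma thus gives
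\[
 \frac{d}{ds}\ell\big(s,Z(s;\theta,z,\alpha)\big)=\alpha\,\omega(s)\,Q(s;\theta,z,\alpha),
\]
where $Q$ is smooth for $s,\theta$ in the closed window and small $z,\alpha$. By Lemma~\ref{lem:plan},
\[
 Q(s;\theta,0,0)=\partial_z\ell(s,0)\,\partial_vF(s,0,0)e>\tfrac12 .
\]
Choose $\delta_1$ so that $\partial_\alpha(\alpha Q)\ge1/2$ for $|z|,|\alpha|\le\delta_1$. Now
\[
 R(\theta,z,\alpha)=\frac{1}{\beta(\theta)}\int_\theta^b\omega(s)\,\alpha Q(s;\theta,z,\alpha)\,ds,\qquad \int_\theta^b\omega(s)\,ds=\beta(\theta),
\]
so $R$ is a weighted average of $\alpha Q$. Differentiating this formula, we obtain
\[
 \tfrac12\le\partial_\alpha R\le C,\qquad |\partial_zR|\le C|\alpha|,\qquad |\D R|\le C|\alpha|(1+\omega/\beta)\le C|\alpha|\rho^{-2}.
\]
As $R=0$ at $\alpha=0$, equation \eqref{eq:amp} has a unique solution, and $|\hat\alpha|\le2|\chi(\ell/\beta)|\le\delta_1/2$. It is smooth for $\theta<b$ by the implicit function theorem. Since $\omega$ vanishes near $a$, the function $\phi$ is smooth on the stated strips. It is periodic by construction.

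\emph{The estimates.} Put $M:=\min(|z|,\beta)$. We have $|\ell|\le C|z|$ and $\D(\ell/\beta)=(\ell/\beta)(\omega/\beta)$, while $|\chi(s)|+|s\chi'(s)|\le C\min(|s|,1)$. Equation \eqref{eq:amp} and its derivatives then give
\begin{equation}\label{eq:alpha}
 |\hat\alpha|\le CM/\beta,\qquad |\partial_z\hat\alpha|\le C/\beta,\qquad |\D\hat\alpha|\le C\rho^{-2}M/\beta .
\end{equation}
Together with \eqref{eq:beta}, this yields
\[
 |\phi|\le C\rho^{-2}M,\qquad |\partial_z\phi|\le C\rho^{-2},\qquad |\D\phi|\le C\rho^{-4}M.
\]
Since $M\le|z|^\gamma\beta^{1-\gamma}\le C_\gamma\rho^4|z|^\gamma$, we obtain \eqref{eq:phi}, and with it the continuity of $\phi$ at $\theta=b$. Likewise,
\[
 |\phi(\theta,z)-\phi(\theta,\tilde z)|\le C\rho^{-2}\min(|z-\tilde z|,\beta)\le C_\gamma|z-\tilde z|^\gamma .
\]
Because $\D\phi$ is bounded, $\phi$ is Lipschitz along the solutions of $z'=F_0$. Two nearby points can be joined by such a solution followed by a segment at constant phase, so $\phi$ is jointly H\"older continuous. \qed

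\subsection{Proof of Lemma~\ref{lem:slide}}\label{pf:slide}
\emph{Step 1: uniqueness and the bound on $v'$.} Along a sliding curve,
\[
 v'=\D\phi+\partial_z\phi\,(z'-F_0),\qquad |z'-F_0|\le C|v|(1+|v'|).
\]
By \eqref{eq:phi}, $|v||\partial_z\phi|\le C_\gamma|z|^\gamma$, so $|v'|\le C_\gamma|z|^\gamma(1+|v'|)$. Using $\gamma=1/2$, choose $\delta_2<\delta_1$ so that $|v'|\le1$ and $|G\,\partial_z\phi|\le1/2$ whenever $|z|\le\delta_2$. In this range,
\begin{equation}\label{eq:slidebounds}
 |v'|\le C_\gamma|z|^\gamma\quad\text{for all }\gamma\in(0,1),\qquad |z'|\le C(|z|+|v|).
\end{equation}
Moreover, $z$ solves $z'=(I-G\,\partial_z\phi)^{-1}(F+G\,\partial_\theta\phi)$, with $F$ and $G$ evaluated at $v=\phi$. The right-hand side is smooth on each strip $b_{j-1}\le\theta<b_j$, and the value of $z$ at $b_j$ is fixed by continuity. Sliding curves are therefore unique in forward phase. The bounds below are derived while $|z|\le\delta_2$; for small $d_1$ they show that this limit is never attained.

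\emph{Step 2: pulses which hit the target are sliding curves.} Choose $\delta_3>0$ so that, in every window, $|z|,|\alpha|\le\delta_3$ implies $|Z|<\delta_2$, and $|\alpha|\le\delta_3$ implies $|R|<\delta_1/8$. Suppose that
\begin{equation}\label{eq:hit}
 |z|,|\alpha|\le\delta_3,\qquad \ell\big(b,Z(b;\theta,z,\alpha)\big)=0 .
\end{equation}
At each point $(s,Z(s))$ with $\theta\le s<b$, the definition \eqref{eq:R} gives $\ell/\beta=-R(s,Z(s),\alpha)$. This value lies in the interval on which $\chi$ is the identity. Thus $\alpha$ solves \eqref{eq:amp}, that is, $\hat\alpha(s,Z(s))=\alpha$. Hence $(Z,\alpha\omega e)$ is a sliding curve on $[\theta,b]$.

\emph{Step 3: curves starting at $a_j$.} Let $\ba\in\R^{J_j}$ be small, and let $i\ge j$. The point $z^\ba(b_i)$ depends only on the amplitudes with index greater than $i$. By Lemma~\ref{lem:schedule}(b), these are supported in $J_i$. Lemma~\ref{lem:plan}(b) therefore gives $\ell_i(b_i,z^\ba(b_i))=0$. Step 2 now applies in every window, including those with $\alpha_i=0$, and between windows $v^\ba=0=\phi$. So the planned curve is a sliding curve on $[a_j,\infty)$.

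By Lemma~\ref{lem:plan}(a) and uniqueness, any sliding curve with $z(a_j)$ small coincides from $a_j$ onwards with a planned curve for which $|\ba|\le C|z(a_j)|$. It thus satisfies $|z|+|v|\le C|z(a_j)|$. By Lemma~\ref{lem:schedule}(c), it vanishes for $\theta\ge b_{j-1}+\tau_1$. Periodicity makes the constants independent of $j$.

\emph{Step 4: an arbitrary initial phase.} Let $j$ be the least index with $a_j\ge\theta_1$. Then $b_{j-1}<\theta_1+\varepsilon$, so by Step 3 it remains to prove $|z|+|v|\le Cd_1$ on $[\theta_1,a_j]$. By \eqref{eq:slidebounds} and Gronwall's inequality, it suffices to prove $|v|\le Cd_1$ there. Since $v=0$ on $[b_{j-1},a_j]$, we may assume that $\theta_1\in(a_{j-1},b_{j-1})$, and we omit the index $j-1$.

Put $\alpha_\ast:=\hat\alpha(\theta_1,z(\theta_1))$. We claim that $|\hat\alpha|\le C|\alpha_\ast|$ along the curve on $[\theta_1,b)$. If $|\alpha_\ast|>\delta_3$, this follows from $|\hat\alpha|\le\delta_1/2$. If $|\alpha_\ast|\le\delta_3$, then $|\chi(\ell/\beta)|=|R|<\delta_1/8$ at the initial point. Monotonicity of $\chi$ gives $\chi(\ell/\beta)=\ell/\beta$ there, so \eqref{eq:hit} holds. By Step 2 and uniqueness, $\hat\alpha\equiv\alpha_\ast$ along the curve. This proves the claim.

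The pulse $\omega$ is decreasing near $b$, and $\beta$ is bounded below elsewhere in the window. Hence $\omega(s)\le C(\omega(\theta_1)+\beta(\theta_1))$ for $s\ge\theta_1$. With \eqref{eq:alpha}, we conclude that
\[
 |v(s)|\le C|\alpha_\ast|\big(\omega(\theta_1)+\beta(\theta_1)\big)\le C\big(|v(\theta_1)|+|z(\theta_1)|\big)=Cd_1
\]
on $[\theta_1,b]$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:reach}}\label{pf:reach}
Put $c:=(\mu-\Delta_M)/3$. We work in the tube $|z|,|v|\le\delta$, and divide it according to the sign of $|v|-\kappa\rho^2$. First $\kappa>0$ and then $\delta>0$ are chosen small. The constants $C$ in the next two paragraphs are independent of both. By \eqref{eq:adapted}, the speed is bounded, $1/2\le\dot\theta\le2$, and $|\dot z-F_0\dot\theta|\le C|v|$.

\emph{The region $|v|>\kappa\rho^2$.} By \eqref{eq:phi}, $|\phi|\le C\delta^{1/2}\kappa^{-1}|v|<|v|$. Hence $\sigma\ne0$, and
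\[
 \Big|\frac{\sigma}{|\sigma|}-\frac{v}{|v|}\Big|\le\frac{2|\phi|}{|v|}\le C\delta^{1/2}\kappa^{-1}.
\]
Since $\rho^2$ is Lipschitz, it follows that
\begin{equation}\label{eq:outer}
 \tfrac{d}{dt}\big(|v|-\kappa\rho^2\big)\le-3c+C\big(\delta+\delta^{1/2}\kappa^{-1}+\kappa\big)\le-c .
\end{equation}

\emph{The region $|v|\le\kappa\rho^2$.} Suppose that $\sigma\ne0$. Then $\rho>0$, since otherwise $v=0=\phi$. Thus $\phi$ is smooth near the point considered, and
\[
 |\dot\phi|\le2|\D\phi|+C|\partial_z\phi||v|\le C(\delta^{1/2}+\kappa).
\]
Consequently,
\begin{equation}\label{eq:inner}
 \tfrac{d}{dt}|\sigma|\le-3c+C(\delta^{1/2}+\kappa)\le-c .
\end{equation}

By \eqref{eq:outer}, a solution cannot leave the second region while it is in the tube, and this region contains the part of $\Sigma$ in the tube. Within it, $|\sigma(x(t))|$ is continuous, and it is locally Lipschitz and obeys \eqref{eq:inner} on the open set of times at which it is positive. It therefore decreases to zero at rate at least $c$, and it cannot become positive again.

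A solution with $d_0$ small enters the second region within time $Cd_0$. As the speed is bounded, $d\le Cd_0$ at that moment, so $|\sigma|\le C_\gamma d_0^\gamma$ by \eqref{eq:phi}. It then reaches $\Sigma$ within a further time $C_\gamma d_0^\gamma$. The speed bound gives $d\le C_\gamma d_0^\gamma$ throughout, so the solution does not leave the tube in the meantime. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\emph{(i) implies (iii).} Let $r\ge1$, and take $\sigma$ from \eqref{eq:sigma}. It does not depend on $\mu$, $\Delta_M$ or $\gamma$, and it has the stated regularity by Lemma~\ref{lem:phi}. Its zero set is the graph of $\phi$.

Consider a solution starting on $\Sigma$ close to $\orb$. While it is in the tube of Lemma~\ref{lem:reach}, it stays on $\Sigma$ and has $1/2\le\dot\theta\le2$, so it traces a sliding curve. Lemma~\ref{lem:slide} shows that it never leaves the tube. The same lemma gives \eqref{eq:onSigma}, since $|w|\le|\dot v|+Cd$ by \eqref{eq:adapted}. In particular, $w=0$ once the orbit has been reached.

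By Lemma~\ref{lem:reach}, a general solution with $d_0$ small arrives on $\Sigma$ at a time $t_1\le C_\gamma d_0^\gamma$. Hence $d\le C_\gamma d_0^\gamma$ and $\dot\theta\ge1-C_\gamma d_0^\gamma$ for all $t\ge0$. By Lemma~\ref{lem:slide}, the solution lies on $\orb$ from the time
\[
 t_1+\frac{\tau_1+\varepsilon}{1-C_\gamma d_0^\gamma}
\]
onwards. This is less than $\tau$ for small $d_0$, because $\tau_1+\varepsilon<\tau$. Finally,
\[
 \int_0^\infty|w|\,dt\le(\mu+\Delta_M)t_1+C_\gamma\tau\, d_0^{\gamma^2}.
\]
As $\gamma^2$ ranges over $(0,1)$, the bound \eqref{eq:transient} holds with every exponent below one.

If $r=0$, use \eqref{eq:chart} without $z$, and take $\sigma=v$. Then $\Sigma=\orb$ and $\dot v=w+O(|v|)$, so $\frac{d}{dt}|v|\le-(\mu-\Delta_M)/2$ for small $v\ne0$. The orbit is reached within time $Cd_0$, and $w=0$ afterwards. All the assertions follow.

\emph{(iii) implies (ii).} This is immediate.

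\emph{(ii) implies (i).} Suppose that \eqref{eq:rank} fails. Then $f(x_0)+g(x_0)w_0=0$ for some $x_0\in\orb$ and $w_0\ne0$. Let $U$ be a feedback given by (ii) for $\Delta_M=|w_0|$. By \eqref{eq:transient}, a solution starting on $\orb$ with $\Delta\equiv0$ has $u=0$ almost everywhere, so it runs through the whole orbit. Thus $0\in U(x)$ on a dense subset of $\orb$. Since $U$ has a closed graph, $0\in U(x_0)$. But then $x\equiv x_0$, $u\equiv0$, $\Delta\equiv w_0$ is a solution which violates \eqref{eq:transient}.

Suppose next that an adjoint solution with $|\psi(\theta_0)|=1$ satisfies $\psi\tr B\equiv0$ on $[\theta_0,\theta_0+\tau]$. Take a feedback given by (ii), and a solution with $\theta(0)=\theta_0$ and $y(0)=\delta\psi(\theta_0)$, where $\delta>0$ is small. By \eqref{eq:transient} and \eqref{eq:tv},
\[
 |y(t)|+|\theta(t)-\theta_0-t|+\int_0^\tau|w|\,ds\le C\delta^\gamma\qquad(0\le t\le\tau).
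\]
As $A$ and $B$ are Lipschitz, it follows that
\[
 \dot y=A(\theta_0+t)y+B(\theta_0+t)w+O(\delta^{2\gamma}+\delta^\gamma|w|).
\]
Hence $\psi\tr(\theta_0+t)y(t)$ changes by at most $C\delta^{2\gamma}$ over $[0,\tau]$. It equals $\delta$ at $t=0$ and zero at $t=\tau$. Since $2\gamma>1$, this is impossible for small $\delta$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{pf:cor}
The first assertion follows from a standard dimension count (cf.\ \cite{brunovsky}). Fix $\theta_0$. For $i\ge0$, let $V_i$ be the space of adjoint solutions with $\psi\tr B\equiv0$ on $[\theta_0,\theta_0+iT]$. These spaces are nested, $\dim V_0=r$ by \eqref{eq:rank}, and
\[
 V_{i+1}=\{\psi\in V_1:\ \psi(\cdot+T)\in V_i\}.
\]
Once two consecutive spaces agree, the sequence is therefore constant. By periodicity and controllability, it is eventually zero. Hence $V_r=\{0\}$, so (i) holds for every positive $\tau\ge rT$.

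For the second assertion, put $Y(t):=Dy(x_\star(t))$. Linearizing \eqref{eq:tv} gives $\dot Y+Y\,Df(x_\star)=AY$ and $B=Yg(x_\star)$. For any adjoint solution $\psi$, the row vector $p:=\psi\tr Y$ thus solves $\dot p=-p\,Df(x_\star(t))$, whose coefficients are analytic. So $\psi\tr B=p\,g(x_\star)$ is analytic in $t$. If it vanishes on an interval of positive length, it vanishes identically, and then $\psi=0$. \qed

\subsection{Proof of Proposition~\ref{prop:cp}}\label{pf:cp}
The rank condition is evident. For an adjoint solution, $\psi\tr B=c_0+c_1t+c_2\nu(t)$, where the three constants vanish together only if $\psi=0$. The function $\nu$ is analytic, periodic, of mean zero, and not identically zero. If $\psi\tr B$ vanishes on an interval, it thus vanishes on $\R$. Boundedness of $\nu$ gives $c_1=0$, averaging gives $c_0=0$, and then $c_2=0$. So (i) of Theorem~\ref{thm:main} holds for every $\tau>0$.

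Let $h$ be smooth, with $h=L_gh=L_gL_fh=0$ on $\orb$, where $L_f$ and $L_g$ denote Lie derivatives. The row vectors $S_i:=\partial_y(L_f^ih)(\theta,0)$ satisfy $S_{i+1}=S_i'+S_iA$, and $L_gL_f^ih=S_iB$ on the orbit. Put
\[
 B_1:=AB-B'=[1,0,-\nu']\tr,\qquad B_2:=AB_1-B_1'=[0,0,\nu'']\tr .
\]
Differentiating $S_0B=0$ gives $S_0B_1=S_1B=0$. Differentiating these two identities in turn gives $S_2B=S_1B_1=S_0B_2$. Since $\nu'$ is periodic, $\nu''$ has a zero, and $L_gL_f^2h$ vanishes at the corresponding point of the orbit. \qed

\end{document}
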